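\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Rbb}{\mathbb R}\newcommand{\E}{\mathbb E}\newcommand{\Pbb}{\mathbb P}
\newcommand{\cl}{\mathcal}\newcommand{\eps}{\varepsilon}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\x}{\bm x}\newcommand{\y}{\bm y}\newcommand{\z}{\bm z}
\newcommand{\bu}{\bm u}\newcommand{\bv}{\bm v}\newcommand{\w}{\bm w}
\newcommand{\h}{\bm h}\newcommand{\p}{\bm p}\newcommand{\q}{\bm q}
\newcommand{\g}{\bm g}\newcommand{\bPhi}{\bm\Phi}\newcommand{\bxi}{\bm\xi}
\newcommand{\bze}{\bm\zeta}\newcommand{\bnu}{\bm\nu}

\title{Cell Iterative Hard Thresholding:\\
Optimal Compressed Sensing through Every Convex Quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

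\begin{document}
\maketitle

\begin{abstract}
We show that one hard thresholding iteration decodes Gaussian compressive measurements for every quantizer with convex cells, whether scalar, vector or noise-shaping. It converges linearly to an error given by an explicit function of the observed cell, which we call its \emph{resolution}. For a $K$-sparse signal in $\Rbb^N$, this error is at most an absolute constant times the uncertainty left to an unrestricted decoder that is given a superset of the support of size $CK\log(eN/K)$. A second lower bound gives minimax optimality among $K$-sparse signals when the resolution follows a power law, under a mild condition on the thickness of the cells. The analysis needs no dither and no independence between the quantized measurements. For $b$-bit Lloyd--Max quantization of $M$ measurements, it yields the optimal error $2^{-b}K\log(eN/K)/M$ at every $b$. For block quantizers, the optimal error is inversely proportional to the Gaussian surface area of the partition, so that well-separated vector codes are worse than scalar ones.
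\end{abstract}

\section{Introduction}

A digital compressive sensor does not deliver the measurements $\bPhi\x\in\Rbb^M$ of a $K$-sparse signal $\x\in\Rbb^N$. It delivers the label of a cell containing them. Jacques, Degraux and De Vleeschouwer \cite{JDD} proposed that a single variant of \emph{iterative hard thresholding} (IHT) \cite{BD} should exploit this cell at all bit depths of a scalar quantizer. They supported their \emph{quantized} IHT (QIHT) by simulations with Lloyd--Max quantizers and left its convergence and stability open. The theory has since advanced along two lines.

First, for scalar quantization, the binary IHT of \cite{JLBB} is now known to reach an error $K/M$ up to logarithmic factors \cite{FJPY,MM,MMu}, with guarantees for compressible signals \cite{CM}. The closest work to ours is that of Chen and Yuan \cite{CY}. They give conditions on a scalar quantizer under which projected gradient descent matches consistent decoding up to logarithms, and verify them for 1-bit and dithered uniform quantizers. These analyses treat the gradient as a sum of independent terms, one per measurement. A general theory of non-linear observations also exists \cite{GS}, but it gives the slower decay $M^{-1/2}$.

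Second, quantizers that couple the measurements have been studied one family at a time. There are dedicated decoders for $\Sigma\Delta$ schemes \cite{GPSY,SWY} and distortion bounds for vector quantizers \cite{DPM}. To our knowledge, no result says how accurately a given vector quantizer allows one to recover $\x$, or which algorithm attains that accuracy.

This work answers both questions assuming only that the cells are convex. We attach to a cell its \emph{resolution} $\eps_d$ in dimension $d$, and we introduce \emph{cell iterative hard thresholding} (CIHT). With $D=K\log(eN/K)$, we prove the following.
\begin{itemize}
\item CIHT converges linearly to an error $O(\eps_{CD})$, with constants that do not depend on the quantizer (Theorem~\ref{thm:fixed}). A version holds uniformly over sparse signals (Theorem~\ref{thm:unif}).
\item No decoder beats $\eps_d$ by more than a constant factor on a Gaussian signal in a known subspace of dimension $20d$ (Theorem~\ref{thm:oracle}). Whatever the quantizer, ignoring the support and decoding by iteration thus cost at most a factor $O(\log(eN/K))$ in the dimension.
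\item The same resolutions give a minimax lower bound among unit $K$-sparse signals, which matches the upper bound for power laws (Theorem~\ref{thm:sparse}).
\end{itemize}

The analysis rests on an embedding property shared by all convex sets: the distance from the measurements to the cell depends essentially only on the distance to the signal. The level sets of this cost are then nearly round. By convexity its gradient points away from the signal, so no concentration of the gradient has to be proved.

The distance to the cell was proposed as a cost by Rencker \emph{et al.} \cite{RBWP}, who extended the 1-bit cost of \cite{BB} and studied its minimization. Measuring a convex set by Gaussian distances follows \cite{Gor,ALMT}. Convex partitions also appear in mean estimation from many independent coarse samples \cite{KMZ}. Other borrowed arguments are credited where they are used.

\paragraph*{Conventions} The letters $c,C$ denote positive absolute constants that may change at each occurrence. The norm $\|\cdot\|$ is Euclidean, $\Sigma_K$ is the set of $K$-sparse vectors, $\Sigma_K^*=\Sigma_K\cap S^{N-1}$, and $\cl H_K$ keeps $K$ entries of largest magnitude. We write $P_{\x}^\perp$ for the projector onto $\x^\perp$ and $\cl U(\bv)=\bv/\|\bv\|$, with $\cl U(\bm 0)=\bm 0$. Thus $\|\cl U(\bu)-\cl U(\bv)\|\le2\|\bu-\bv\|/\|\bv\|$. The standard Gaussian measure is $\gamma$, and $\bxi,\bze$ are standard Gaussian vectors. We use freely that a 1-Lipschitz function of $\bxi$ has variance at most $1$ and deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.

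\section{Quantized Sensing Model}

A \emph{convex quantizer} is a countable partition of $\Rbb^M$ into convex Borel cells, each carrying a level in $\Rbb^M$. We denote by $\cl Q(\z)$ the level of the cell of $\z$ and by $\cl R(\z)$ the closure of that cell. Scalar and nearest-neighbor vector quantizers are convex. So are $\Sigma\Delta$ and other linear feedback schemes, since each comparison they make is an affine inequality once the outputs are fixed.

A signal $\x\in S^{N-1}$ is sensed by $\bPhi\sim\cl N^{M\times N}(0,1)$, drawn independently of the quantizer. The decoder knows $\bPhi$ and the cell of $\bPhi\x$, hence
$$
\y=\cl Q(\bPhi\x)\qquad\text{and}\qquad\cl R=\cl R(\bPhi\x).
$$
Boundaries of convex sets are null, so $\bPhi\x$ is almost surely interior to $\cl R$. The levels are \emph{centroids} if each cell $\cl R$ of positive measure has level $\E[\bxi\mid\bxi\in\cl R]$, as in a Lloyd--Max quantizer.

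To remove the radial direction from the problem, we use the \emph{dilated cell}
$$
\hR(\z)=\text{closure of }\{t\bv:\ 0\le t\le2,\ \bv\in\cl R(\z)\}.
$$
It is convex and contains the segment $[\bm 0,2\z]$. For $d\ge1$, define the \emph{profile} and the \emph{resolution}
\begin{equation}
\psi_{\z}(t)=\E\dist\big(\z+t\bxi,\hR(\z)\big),\qquad
\eps_d(\z)=\max\{t\in[0,1]:\ \psi_{\z}(t)\le t\sqrt d\}.
\end{equation}
The profile is convex and vanishes at $0$, so $\psi_{\z}(t)/t$ is non-decreasing. It is at most $\sqrt M$, so $\eps_d=1$ for $d\ge M$. Informally, $(\psi_{\z}(t)/t)^2$ counts the constraints of the cell that are felt at scale $t$, and $\eps_d$ is the scale at which there are $d$ of them.

\section{Cell Iterative Hard Thresholding}

With $\hR=\hR(\bPhi\x)$ and $\Pi$ the projection onto $\hR$, consider the convex cost $F$ and the gradient of $F^2/2$,
$$
F(\bu)=\dist(\bPhi\bu,\hR),\qquad \p(\bu)=\bPhi^*\big(\bPhi\bu-\Pi(\bPhi\bu)\big).
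$$
Like the cost of \cite{JDD}, $F$ interpolates between two familiar ones. For the sign quantizer, $\hR$ is an orthant and $F$ is the one-sided $\ell_2$ cost of \cite{BB}. When the cell shrinks to $\y$, $F$ becomes the least-squares residual $\min_{0\le t\le2}\|\bPhi\bu-t\y\|$.

CIHT starts from the single thresholding estimate $\x^{(0)}=\cl U(\cl H_K\bPhi^*\y)$ studied in \cite{JDD}, and iterates
\begin{equation}
\x^{(n+1)}=\cl U\Big(\cl H_K\big[\x^{(n)}-\mu_n\,\cl U\big(\cl H_{2K}\,\p(\x^{(n)})\big)\big]\Big),\qquad
\mu_n=\tfrac12\,10^{-4}\,0.9^n.\tag{CIHT}
\end{equation}
Normalized steps of geometrically decreasing length are classical in subgradient methods \cite{Gof}. Here they free the step size from any dependence on the quantizer. We have not optimized the numerical constants.

An iteration costs two matrix-vector products and one projection. For a polyhedral cell $\{\z:\bm A\z\le\bm b\}$, the projection is a convex quadratic program with constraints $\bm A\z\le t\bm b$ and $0\le t\le2$.

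The initialization needs a weak correlation between the input and its level. We call $\z$ \emph{$d$-anchored} if
$$
\scp{\cl U(\cl Q(\z))}{\z}\ge\sqrt d/18.
$$
For $d\le M$, this holds as soon as $\|\z\|\ge0.9\sqrt M$ and $\|\cl Q(\z)-\z\|\le0.8\|\z\|$.

\section{CIHT analysis}

\begin{theorem}\label{thm:fixed}
Let $\cl Q$ be any convex quantizer, $\x\in S^{N-1}$ and $d\ge CD$. With probability at least $1-Ce^{-cd}$, if $\bPhi\x$ is $d$-anchored, then
\begin{equation}\label{eq:main}
\|\x^{(n)}-\x\|\le0.9^n+C\big(\eps_d(\bPhi\x)+\|\x-\cl H_K\x\|\big)\qquad\text{for all }n\ge0.
\end{equation}
If the levels are centroids, the same statement holds without the anchoring condition.
\end{theorem}

\begin{theorem}\label{thm:unif}
Let $0<\rho\le1$, and let $n_\rho$ be the expected number of cells meeting the closed ball of center $\bxi$ and radius $\rho$. Suppose that $d\ge C(K\log(eMN/\rho)+\log n_\rho)$. With probability at least $1-Ce^{-cd}$, every $\x\in\Sigma_K^*$ for which $\bPhi\x$ is $d$-anchored satisfies
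$$
\|\x^{(n)}-\x\|\le0.9^n+C\big(\eps_d(\bPhi\x)+\rho\big)\qquad\text{for all }n\ge0.
$$
\end{theorem}

Both rely on the following embedding. For $\cl B=\{\bm 0\}$ it is a restricted isometry property.

\begin{proposition}\label{prop:emb}
Fix $0<\delta<1$, $\x\in S^{N-1}$ and a closed convex set $\cl B\subset\Rbb^M$ containing $\bm 0$. Put $\psi(t)=\E\dist(t\bxi,\cl B)$. If $d\ge CD$, then with probability at least $1-Ce^{-cd}$,
$$
\big|\dist(\bPhi\w,\cl B)-\psi(\|\w\|)\big|\le\delta\big(\psi(\|\w\|)+\sqrt d\,\|\w\|\big)\qquad\text{for all }\w\in P_{\x}^\perp\Sigma_{5K}.
$$
Here $c,C$ depend only on $\delta$. The statement also holds conditionally on $\bPhi\x$, and $\cl B$ may then depend on $\bPhi\x$.
\end{proposition}

\begin{proof}
We start with an argument of Schechtman \cite{Sch}. Let $f$ be 1-Lipschitz and $\h,\h'$ unit vectors. The vectors $\bPhi(\h+\h')$ and $\bPhi(\h-\h')=\|\h-\h'\|\bxi$ are independent. Given the first, $f(\bPhi\h)-f(\bPhi\h')$ is an odd, $\|\h-\h'\|$-Lipschitz function of $\bxi$. The process $f(\bPhi\h)$ therefore has subgaussian increments. The unit vectors of $P_{\x}^\perp\Sigma_{5K}$ lie on at most $e^{CD}$ spheres of dimension at most $5K$. Dudley's inequality \cite[Thm.~8.1.6]{Ver}, with concentration at one point, gives over these vectors
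\begin{equation}\label{eq:dudley}
\Pbb\big[\sup\nolimits_{\h}|f(\bPhi\h)-\E f(\bxi)|>C(\sqrt D+s)\big]\le4e^{-s^2}.
\end{equation}

The functions $f_t=\dist(\cdot,\cl B/t)$ are 1-Lipschitz, bounded by $\|\cdot\|$ and non-decreasing in $t$. Define $f_0$ and $f_\infty$ as limits. Then $a(t)=\E f_t(\bxi)+\sqrt d$ is continuous, bounded and non-decreasing on $[0,\infty]$. Choose $0=t_0<\dots<t_J=\infty$ with $a(t_{j+1})\le(1+\delta/4)a(t_j)$, and with equality except at the last step. By \eqref{eq:dudley}, the bounds
$$
\sup\nolimits_{\h}|f_{t_j}(\bPhi\h)-\E f_{t_j}(\bxi)|\le\delta a(t_j)/4,\qquad0\le j\le J,
$$
all hold except with probability $\sum_j4e^{-ca(t_j)^2}\le Ce^{-cd}$. By monotonicity, $|f_t(\bPhi\h)-\E f_t(\bxi)|\le\delta a(t)$ then holds for every $t$. Take $\w=t\h$ and multiply by $t$. The conditional statement follows because $\bPhi P_{\x}^\perp$ is independent of $\bPhi\x$.
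\end{proof}

Set $\kappa=10^{-7}$ and $\psi=\psi_{\bPhi\x}$. We say that $\bPhi$ is a \emph{cell embedding} CE$(\x,\eta)$ if
$$
0<(1-\kappa)\psi(\|\w\|)\le F(\x+\w)\le(1+\kappa)\psi(\|\w\|)
\quad\text{for all }\w\in P_{\x}^\perp\Sigma_{4K}\text{ with }\eta<\|\w\|\le1.
$$
The next two propositions are deterministic. In both, $\x'=\cl U(\cl H_K\x)$ and $\sigma=\|\x-\x'\|\le2\|\x-\cl H_K\x\|$.

\begin{proposition}\label{prop:grad}
If $\bPhi$ is CE$(\x,\eta)$ and $\bu\in\Sigma_K^*$ satisfies $10^4(\eta+\sigma)<\|\bu-\x'\|\le10^{-4}$, then
$$
\big\|\cl U(\cl H_{2K}\,\p(\bu))-\cl U(\bu-\x')\big\|\le1/100.
$$
\end{proposition}

\begin{proof}
Let $\lambda=1-\kappa$. If $|\alpha-1|\le\kappa/2$ and $|\alpha'-1|\le\kappa/2$, then for any $\w$ we have $\alpha'\x+\lambda\w=\lambda(\alpha\x+\w)+\kappa t\x$ with $t\in[0,2]$. Since $F(t\x)=0$, convexity gives
\begin{equation}\label{eq:shrink}
F(\alpha'\x+\lambda\w)\le\lambda F(\alpha\x+\w).
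\end{equation}

Write $\bu=\alpha\x+s\h$ with $s>0$ and $\h$ a unit vector orthogonal to $\x$. The hypotheses give $1-\alpha=\|\bu-\x\|^2/2\le\kappa/4$ and $\eta<\lambda s\le1$. Let $\p=\p(\bu)$, and let $\cl T$ be the union of the supports of $\bu$, $\x'$ and $\cl H_{2K}\p$, so that $\#\cl T\le4K$. Take any unit $\h'\in P_{\x}^\perp\Rbb^{\cl T}$ and any $\alpha'$ with $|\alpha'-\alpha|\le\kappa/4$. Using \eqref{eq:shrink}, the embedding, and \eqref{eq:shrink} again,
$$
F(\alpha'\x+\lambda^2s\h')\le\lambda F(\x+\lambda s\h')\le(1+\kappa)F(\x+\lambda s\h)\le(1-\kappa^2)F(\bu),
$$
and $F(\bu)>0$. Let $a\x+\q$, with $\q\perp\x$, be the projection of $\p$ onto $\Rbb\x+\Rbb^{\cl T}$. The gradient inequality for $F^2/2$ at $\bu$ yields
$$
a(\alpha'-\alpha)+\lambda^2s\scp{\q}{\h'}<s\scp{\q}{\h}.
$$
Taking $\alpha'=\alpha$ shows that $\q\ne\bm 0$. Now take $\h'=\cl U(\q)$ and $\alpha'-\alpha=\pm\kappa/4$ with the sign of $a$. This gives $\scp{\cl U(\q)}{\h}\ge1-2\kappa$ and $|a|\le8s\|\q\|$.

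Put $\bm e=\cl U(\bu-\x')$. Since $s\le\|\bu-\x\|$ and $\|\h-\cl U(\bu-\x)\|\le\|\bu-\x\|$,
$$
\Big\|\frac{a\x+\q}{\|\q\|}-\bm e\Big\|\le2\sqrt\kappa+9\|\bu-\x\|+\frac{2\sigma}{\|\bu-\x'\|}\le\frac1{400}.
$$
Projecting onto $\Rbb^{\cl T}$ shows that $\p_{\cl T}/\|\q\|$ is within $1/400$ of the $2K$-sparse vector $\bm e$. Its best $2K$-term approximation $\cl H_{2K}\p/\|\q\|$ is then within $1/200$ of $\bm e$. Normalization at most doubles this distance.
\end{proof}

\begin{proposition}\label{prop:conv}
If $\bPhi$ is CE$(\x,\eta)$ and $\|\x^{(0)}-\x'\|\le10^{-4}$, then $\|\x^{(n)}-\x\|\le0.9^n+C(\eta+\sigma)$ for all $n$.
\end{proposition}

\begin{proof}
We first recall an estimate from \cite{Fou}. Let $\bu\in\Sigma_K^*$ be supported in $\cl S$, with $\#\cl S=K$, and let $\cl H_K\bv$ retain the indices $\cl S'$. As $\|\bv_{\cl S\setminus\cl S'}\|\le\|\bv_{\cl S'\setminus\cl S}\|$,
$$
\|\bu_{\cl S\setminus\cl S'}\|\le\|(\bv-\bu)_{\cl S\setminus\cl S'}\|+\|(\bv-\bu)_{\cl S'\setminus\cl S}\|\le\sqrt2\,\|\bv-\bu\|.
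$$
Hence $\|\cl H_K\bv-\bu\|\le\sqrt3\|\bv-\bu\|$. If $\|\bv-\bu\|\le10^{-4}$, it follows that
\begin{equation}\label{eq:thr}
\|\cl U(\cl H_K\bv)-\bu\|\le\arcsin(\sqrt3\,\|\bv-\bu\|)\le1.75\,\|\bv-\bu\|.
\end{equation}

Let $e_n=2\mu_n$, and let $n_*$ be the first $n$ with $e_n\le10^6(\eta+\sigma)$, possibly infinite. Suppose that $n<n_*$ and $\Delta=\|\x^{(n)}-\x'\|\le e_n$. Let $\bv$ be the argument of $\cl H_K$ in (CIHT). If $\Delta\ge e_n/100$, Proposition~\ref{prop:grad} gives $\|\bv-\x'\|\le|\Delta-\mu_n|+\mu_n/100\le0.51e_n$. Otherwise $\|\bv-\x'\|\le\Delta+\mu_n\le0.51e_n$ as well. By \eqref{eq:thr}, $\|\x^{(n+1)}-\x'\|\le0.9e_n=e_{n+1}$.

Thus $\|\x^{(n)}-\x'\|\le e_n$ for all $n\le n_*$. Inequality \eqref{eq:thr} also gives $\|\x^{(n+1)}-\x^{(n)}\|\le e_n$ at every step, so all later iterates are within $11e_{n_*}$ of $\x'$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
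We may assume $\sigma\le10^{-5}$, since \eqref{eq:main} is trivial otherwise. Condition on $\bPhi\x$ and apply Proposition~\ref{prop:emb} with $\cl B=\hR-\bPhi\x$ and $\delta=\kappa/2$. As $\psi(t)>t\sqrt d$ for $\eps_d<t\le1$, the matrix is CE$(\x,\eps_d(\bPhi\x))$ with the required probability.

For the initialization, suppose that $\beta=\scp{\cl U(\y)}{\bPhi\x}\ge\sqrt d/20$. Conditionally on $\bPhi\x$, the vector $\beta^{-1}\bPhi^*\cl U(\y)$ has the law of $\x+\beta^{-1}P_{\x}^\perp\bze$. The function $\|\cl H_{2K}P_{\x}^\perp\bze\|$ is 1-Lipschitz with mean at most $C\sqrt D$. It is therefore below $10^{-6}\sqrt d$ with probability at least $1-2e^{-cd}$. Applying \eqref{eq:thr} on the union of the supports of $\x'$ and $\x^{(0)}$ gives
\begin{equation}\label{eq:init}
\|\x^{(0)}-\x'\|\le1.75\,(\sigma+2\cdot10^{-5})\le6\cdot10^{-5}.
\end{equation}
Proposition~\ref{prop:conv} now proves the first claim. For centroid levels, Appendix~\ref{app} shows that, except with probability $2e^{-cd}$, either $\bPhi\x$ is $d$-anchored or $\eps_d(\bPhi\x)\ge1/2$. In the latter case \eqref{eq:main} is trivial.
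\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unif}]
We may assume $d\le M$ and $\rho\le10^{-5}$. With probability at least $1-2e^{-M/2}$, the operator norm of $\bPhi$ is at most $\Lambda=3\sqrt{M+N}$. Take a $(\rho/\Lambda)$-net $\cl X\subset\Sigma_K^*$ with $\log\#\cl X\le CK\log(eMN/\rho)$.

Consider $\x_0\in\cl X$ and a cell meeting the ball of radius $\rho$ about $\bPhi\x_0$. Let $\cl R$ be its closure and $\z_0$ the point of $\cl R$ nearest to $\bPhi\x_0$. Conditionally on $\bPhi\x_0$, apply Proposition~\ref{prop:emb} at $\x_0$ with $\cl B=\hR-\z_0$ and $\delta=\kappa/4$. Apply also the argument for \eqref{eq:init} to $\x_0$ and the level of this cell. All these conclusions hold together except with probability $\#\cl X\,n_\rho\,Ce^{-cd}$, which is at most $Ce^{-cd/2}$.

Now let $\x\in\Sigma_K^*$, with nearest net point $\x_0$. The cell of $\bPhi\x$ is among those just considered, and $\|\bPhi\x-\z_0\|\le2\rho$. Any $\w\in P_{\x}^\perp\Sigma_{4K}$ is $5K$-sparse. If $\|\w\|\le1$, then $\w_0=\|\w\|\,\cl U(P_{\x_0}^\perp\w)$ is within $2\rho/\Lambda$ of $\w$. Hence $F(\x+\w)$ is within $4\rho$ of $\dist(\bPhi\w_0,\cl B)$, and $\psi=\psi_{\bPhi\x}(\|\w\|)$ is within $2\rho$ of $\E\dist(\|\w\|\bxi,\cl B)$. Consequently
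$$
|F(\x+\w)-\psi|\le\tfrac\kappa4\big(\psi+\sqrt d\,\|\w\|\big)+7\rho,
$$
so $\bPhi$ is CE$(\x,\eps_d(\bPhi\x)+14\rho/\kappa)$. If $\bPhi\x$ is $d$-anchored, then $\scp{\cl U(\y)}{\bPhi\x_0}\ge\sqrt d/20$, and \eqref{eq:init} gives $\|\x^{(0)}-\x\|\le10^{-4}$. Proposition~\ref{prop:conv} concludes.
\end{proof}

The first part of Theorem~\ref{thm:fixed} also gives stability to noise. Its proof uses only that $\cl R$ is a closed convex set containing $\bPhi\x$, and that $(\cl R,\y)$ is independent of $\bPhi$ given $\bPhi\x$. Suppose that $\bPhi\x+\bm n$ is quantized, with $\bm n$ independent of $\bPhi$ and $\|\bm n\|\le\tau$, and run CIHT with the cell enlarged by a ball of radius $\tau$. The new profile is at least $\psi_{\bPhi\x+\bm n}-3\tau$. When $\scp{\cl U(\y)}{\bPhi\x}\ge\sqrt d/18$, bound \eqref{eq:main} therefore holds with $\eps_d$ replaced by any $t$ such that $\psi_{\bPhi\x+\bm n}(t)>t\sqrt d+3\tau$.

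\section{Optimality of the Resolution}

We first compare CIHT with a decoder that is given a subspace containing the signal, on the same matrix and the same observation.

\begin{theorem}\label{thm:oracle}
Let $\cl Q$ be any convex quantizer and $d\ge1$. Let $\cl E$ be a fixed subspace of dimension $m\ge20d$ containing $\x\in S^{N-1}$, and let $\pi$ be the centered Gaussian measure on $\cl E$ with covariance $\mathrm{Id}/m$. Put $\cl S=\{\bv\in\cl E:\bPhi\bv\in\cl R\}$. With probability at least $1-Ce^{-cm}$, every line $\cl L$ through the origin satisfies
$$
\pi\big(\{\bv\in\cl S:\ \dist(\bv,\cl L)\le c\,\eps_d(\bPhi\x)\}\big)\le Ce^{-cm}\,\pi(\cl S).
$$
\end{theorem}

The measure $\pi(\cdot\mid\cl S)$ is the posterior for the prior $\pi$, under which the amplitude is $1\pm O(m^{-1/2})$. So any proposed direction misses all but an exponentially small fraction of the consistent signals by $c\eps_d$. For a $K$-sparse $\x$, take $d=CD$ and let $\cl E$ be spanned by $\lceil20d\rceil$ coordinates containing the support, adding columns to $\bPhi$ if $N$ is smaller. CIHT does not know $\cl E$, yet it attains this limit up to an absolute constant.

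\begin{proof}
Condition on $\z=\bPhi\x$. Put $\eps=\eps_d(\z)$, which is almost surely positive, $\cl B=\hR-\z$ and $\cl E_0=\cl E\cap\x^\perp$. Call a unit vector $\h\in\cl E_0$ \emph{good} if some $\bv\in\cl S$ satisfies
\begin{equation}\label{eq:good}
\|\bv\|\le2,\qquad\|P_{\x}^\perp\bv\|\le\eps/2,\qquad\scp{\bv}{\h}\ge\eps/3.
\end{equation}
In that case let $\bv(\h)$ be the solution of least norm.

\emph{Most directions are good.} Fix $\h$ and let $a=\eps/\sqrt2$. Suppose that $\w=a(\h+\h')$ satisfies $\bPhi\w\in\cl B$ for some $\h'$ in the unit ball of $\cl E_0\cap\h^\perp$. Every point of $\hR$ falls in $2\cl R$ after adding $s\z$ for some $s\in[0,2]$. Then $\bv=((1+s)\x+\w)/2$ lies in $\cl S$ and satisfies \eqref{eq:good}.

If $\h$ is not good, there is no such $\h'$. Let $\bm G$ be the restriction of $\bPhi$ to $\cl E_0\cap\h^\perp$. By strict separation, some unit $\bnu\in\Rbb^M$ satisfies
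$$
\|\bm G^*\bnu\|<b(\bnu),\qquad\text{where }b(\bnu)=\scp{\bnu}{\bPhi\h}-a^{-1}\sup\nolimits_{\bv\in\cl B}\scp{\bnu}{\bv}.
$$
For a function $b$ on $S^{M-1}$ independent of $\bm G$, Gordon's comparison \cite[Lemma~3.1]{Gor} gives
$$
\Pbb[\exists\bnu:\|\bm G^*\bnu\|<b(\bnu)]\le2\,\Pbb[\exists\bnu:\|\bze\|+\scp{\bxi}{\bnu}<b(\bnu)],
$$
with independent $\bze\in\Rbb^{m-2}$ and $\bxi\in\Rbb^M$. The last event implies $\|\bze\|<a^{-1}\dist(a(\bPhi\h-\bxi),\cl B)$. The left side has mean at least $\sqrt{m-3}$. The right side is a $\sqrt2$-Lipschitz function of a standard Gaussian vector, with mean $\psi_{\z}(\eps)/a\le\sqrt{2d}\le\sqrt{m/10}$. Hence $\h$ fails to be good with probability at most $Ce^{-cm}$. By Markov's inequality, with probability at least $1-Ce^{-cm}$, at least half of the unit sphere of $\cl E_0$ is good. Fix such a $\bPhi$.

\emph{The posterior is spread out.} We use a volumetric argument in the style of the dual Sudakov inequality \cite{LT}. Projecting $\cl L$ onto $\cl E$, we may assume $\cl L\subset\cl E$. For $0<\lambda\le1/2$, let
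$$
\cl A=\{\bv\in\cl S:\dist(\bv,\cl L)\le\lambda\eps/10\},\qquad\cl A_{\h}=(1-\lambda)\cl A+\lambda\bv(\h)\subset\cl S.
$$
Since $\|(1-\lambda)\bv+\lambda\bv(\h)\|^2\le\|\bv\|^2+4\lambda$, a change of variables gives
$$
\pi(\cl A_{\h})\ge(1-\lambda)^me^{-2\lambda m}\pi(\cl A)\ge e^{-4\lambda m}\pi(\cl A).
$$
Fix $\bu\in\cl E$. If $\bu\in\cl A_{\h}$, then $\bv(\h)$ is within $\eps/10$ of $\Rbb\bu+\cl L$. By \eqref{eq:good}, the projection of $\h$ onto $P_{\x}^\perp(\Rbb\bu+\cl L)$ then has norm at least $2(1/3-1/10)>0.4$. This space has dimension at most two, so for uniform $\h$ the event has probability at most $Ce^{-c_0m}$, with $0<c_0\le1$ absolute. By Fubini's theorem,
$$
\tfrac12e^{-4\lambda m}\pi(\cl A)\le\E_{\h}\big[\mathbf 1_{\h\text{ good}}\,\pi(\cl A_{\h})\big]\le Ce^{-c_0m}\pi(\cl S).
$$
Choosing $\lambda=c_0/8$ finishes the proof.
\end{proof}

Our second bound concerns signals that are exactly $K$-sparse and of unit norm. Let $r(\z)$ be the minimum of $1$ and the distance from $\z$ to the boundary of its cell, and define
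$$
I(\eps,\z)=\sum_{k\ge1}\log_+\frac{\eps}{\eps_k(\z)}+\log\frac{2M}{r(\z)}.
$$

\begin{theorem}\label{thm:sparse}
Let $K\ge2$ and $0<\eps\le1$. There is a distribution of $\x$ on $\Sigma_K^*$ such that, for every convex quantizer and every decoder $\hat{\x}$,
$$
\Pbb\big[\|\hat{\x}-\x\|\le\eps/100\ \text{ and }\ I(\eps,\bPhi\x)\le cD\big]\le Ce^{-cD}.
$$
\end{theorem}

Suppose that, with probability close to one, $\eps_k\asymp\delta k^a$ for $1\le k\le CD$ and $\log(2M/r)\ll D$. Since $\sum_k\log_+(d/k)\le d$, Theorems~\ref{thm:fixed} and~\ref{thm:sparse} both give the order $\delta D^a$. For every such quantizer, CIHT started from the centroid is minimax optimal, up to a constant depending only on $a$ and on the constants in the power law.

\begin{proof}
By the Gilbert--Varshamov argument, there are at least $e^{c_1D}$ unit $(K-1)$-sparse vectors supported on $\{2,\dots,N\}$ at mutual distance at least $1/2$, with $c_1$ absolute. Draw $\h$ uniformly among them. With $\theta=\eps/16$ and $\bm e_1$ the first basis vector, set
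$$
\x=(\bm e_1+\theta\h)/\sqrt{1+\theta^2},\qquad\z=\bPhi\x,\qquad\g=\sqrt{1+\theta^2}\,\bPhi\bm e_1.
$$
Then $\g=\z+\theta\bxi_0$, where $\z$ and $\bxi_0$ are independent standard Gaussian vectors. The possible signals are $\theta/3$-separated. Let $P(\cdot\mid\g)$ be any distribution on the cells that depends only on $\g$. Given $\bPhi$, at most $e^{c_1D/2}$ cells have probability $e^{-c_1D/2}$ or more, and the decoder's output on each is close to at most one signal. Therefore
\begin{equation}\label{eq:count}
\Pbb\big[\|\hat{\x}-\x\|<\theta/6\ \text{ and }\ -\log P(\cl R\mid\g)\le c_1D/2\big]\le e^{-c_1D/2}.
\end{equation}

We take for $P$ the law of the cell of $s\bv$, where $s$ is uniform on $[0,2]$ and $\bv=\g+\sum_{j\ge1}\sigma_j\bxi_j$, with $\sigma_j=4^{-j}\theta$ and fresh standard Gaussian $\bxi_j$. Given $\z$ and $\bxi_0$, we build another law of $s$ and the increments under which $s\bv$ is interior to $\cl R$ almost surely. Its relative entropy then bounds $-\log P(\cl R\mid\g)$. This is a discrete form of the drift method, see \cite{Leh}.

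Let $\cl B=\hR-\z$, $f_t=\dist(\cdot,\cl B/t)$ and $t_j=2^{-j-1}\eps$. For $j\ge0$, write $\sigma_j\bxi_j=\bm b_j+\bm r_j$, where $\bm b_j$ is the projection onto $2^{-j-3}\cl B$. Thus $\|\bm r_j\|=\sigma_jf_{t_j}(\bxi_j)$. For $j\ge1$, replace the increment $\sigma_j\bxi_j$ by $\sigma_j\bxi_j-\bm r_{j-1}$. Each shift is determined by the earlier increments, so by the chain rule the entropy cost is
$$
8f_{t_0}(\bxi_0)^2+8\sum_{j\ge1}\E f_{t_j}(\bxi)^2.
$$
We now have $\bv=\z+\sum_{j\ge0}\bm b_j\in\frac34\z+\frac14\hR$. By convexity, for some $s_0\in[4/5,4/3]$, the ball of radius $3r(\z)/5$ about $s_0\bv$ lies in $\cl R$. The values $s\in[0,2]$ with $s\bv$ interior to $\cl R$ thus form an interval of length at least $c\,r(\z)/(1+\|\bv\|)$. Draw $s$ uniformly on it. As $\|\bm b_j\|\le\sigma_j\|\bxi_j\|$, this costs at most $\log\big(C(\|\z\|+\|\bxi_0\|+\sqrt M)/r(\z)\big)$.

For $t\le1$ we have the two bounds
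$$
\E f_t^2\le1+(\psi_{\z}(t)/t)^2\le2+\#\{k\ge1:\eps_k(\z)<t\},\qquad
\E f_t^2\le\E\|\bxi\|^2\mathbf 1_{t\|\bxi\|>r(\z)}\le\frac{3M^2t^2}{r(\z)^2}.
$$
Using the first for $j\le\log_2(M/r(\z))$ and the second afterwards gives $\sum_{j\ge0}\E f_{t_j}^2\le CI(\eps,\z)$. For any $c_2>0$, except with probability $3e^{-c_2D/4}$, we also have $f_{t_0}(\bxi_0)^2\le2\E f_{t_0}^2+c_2D$ and $\|\z\|+\|\bxi_0\|\le2\sqrt Me^{c_2D}$. On this event $-\log P(\cl R\mid\g)\le C(I(\eps,\z)+c_2D)$. For small enough $c$ and $c_2$, inequality \eqref{eq:count} concludes.
\end{proof}

\section{Scalar and Block Quantizers}

To bound the resolution, it suffices to count constraints that are almost active.

\begin{proposition}\label{prop:facet}
Let $\eps>0$, let $\bnu_1,\dots,\bnu_{2k}$ be orthonormal, and let $T_1,\dots,T_k\ge0\ge T_{k+1},\dots,T_{2k}$. Suppose that $\scp{\bnu_j}{\cdot}\le T_j$ on $\cl R(\z)$ and $\scp{\bnu_j}{\z}\ge T_j-\eps$ for each $j$. If $k\ge Cd$, then $\eps_d(\z)\le\eps$.
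\end{proposition}

\begin{proof}
For $j\le k$, choose $a,a'\ge0$ with $a^2+a'^2=1$ and $aT_j+a'T_{k+j}=0$, and put $\bnu_j'=a\bnu_j+a'\bnu_{k+j}$. These vectors are orthonormal, $\scp{\bnu'_j}{\cdot}\le0$ on $\hR(\z)$, and $\scp{\bnu'_j}{\z}\ge-\sqrt2\eps$. Hence
$$
\psi_{\z}(\eps)\ge\eps\,\E\Big(\sum_{j\le k}(\scp{\bnu'_j}{\bxi}-\sqrt2)_+^2\Big)^{1/2}\ge c\,\eps\sqrt k>\eps\sqrt d.\qedhere
$$
\end{proof}

We first return to the sensing model of \cite{JDD}.

\begin{corollary}\label{cor:lm}
Let $\cl Q$ apply the $b$-bit Gaussian Lloyd--Max quantizer to each measurement, with $b\ge1$ and $M\ge CD$.
\begin{itemize}
\item[(a)] For fixed $\x\in S^{N-1}$, with probability at least $1-Ce^{-cD}$ and for all $n$,
$$\|\x^{(n)}-\x\|\le0.9^n+C\big(2^{-b}D/M+\|\x-\cl H_K\x\|\big).$$
\item[(b)] If $K\ge2$ and $D\ge C$, then for every decoder there is an $\x\in\Sigma_K^*$ on which the error is at least $c\,2^{-b}D/M$ with probability at least $1/2$.
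\item[(c)] Let $D'=K\log(2^bMN)$ and $M\ge CD'$. With probability at least $1-Ce^{-cD'}$, all $\x\in\Sigma_K^*$ satisfy $\|\x^{(n)}-\x\|\le0.9^n+C2^{-b}D'/M$ for all $n$.
\end{itemize}
\end{corollary}

\begin{proof}
We use classical properties of this quantizer \cite{GN}. Its levels are centroids, it is a nearest-neighbor rule, $0$ is a threshold, and its mean square distortion is at most $\min(C4^{-b},1-2/\pi)$.

The thresholds cut $[0,1]$ into intervals whose lengths satisfy $\sum_jl_j^3\le C4^{-b}$. Those longer than $C2^{-b}$ therefore have total length at most $1/2$, and $\sum_j\min(\eps,l_j)\ge c2^b\eps$ for $\eps\le2^{-b}$. So the set of points at most $\eps$ above a threshold in $[0,1]$ has Gaussian measure at least $c2^b\eps$. The same holds for its translate by $-\eps$. Remove from both sets the points within $\rho=2^{-b}/M$ of any threshold, which have measure at most $1/M$.

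Let $d\ge1$ and $\eps=C2^{-b}d/M$, with $M\ge Cd$. By Chernoff's bound, with probability at least $1-2e^{-d}$, each half of the coordinates of $\bPhi\x$ has as many entries in each set as Proposition~\ref{prop:facet} requires. An entry just below a threshold $\tau\ge0$ gives a constraint with $T=\tau$, and an entry just above it gives one with $T=-\tau$. Use the first half of the coordinates for the first kind and the second half for the other. Then $\eps_d(\z)\le2\eps$ for every $\z$ within $\rho$ of $\bPhi\x$. Theorem~\ref{thm:fixed} gives (a).

For (c), note that $n_\rho\le(1+2^b\rho)^M\le e$, and take $d=CD'$. The function $\|\cl Q(\z)-\z\|$ is 1-Lipschitz with Gaussian mean at most $0.61\sqrt M$. Hence, except with probability $Ce^{-cM}$, every $\z$ within $\rho$ of $\bPhi\x$ is $d$-anchored. A union bound over the net of Theorem~\ref{thm:unif} makes this fact and the bound on $\eps_d$ uniform over $\Sigma_K^*$. That theorem gives (c).

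For (b), let $P$ in \eqref{eq:count} be the true conditional law of the cell given $\g$. The mean of $-\log P(\cl R\mid\g)$ is then the conditional entropy $H(\cl R\mid\g)$. By Markov's inequality, if this entropy is at most $c_1D/8$, the error is at least $\theta/6$ with probability at least $1/2$. Given $\g$, each $z_i$ is Gaussian with standard deviation at most $\theta$, and its conditional mean has a bounded density. The position of $z_i$ relative to one threshold therefore has conditional entropy at most
$$
C\theta\int_{\Rbb}h_2\big(\gamma((-\infty,t])\big)\,\mathrm dt\le C\theta,
$$
where $h_2$ is the binary entropy. Thus $H(\cl R\mid\g)\le CM2^b\theta$, and we may take $\theta=c2^{-b}D/M$.
\end{proof}

It was suggested in \cite{JDD} that minimal distortion may be the wrong criterion for designing the quantizer. The next result identifies the right one, up to constants, in the oversampled regime.

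\begin{corollary}\label{cor:block}
Partition $\Rbb^\ell$ into finitely many convex cells with non-empty interiors, at least two, and use their centroids as levels. Let $\Gamma$ be the integral of the Gaussian density over the union $\cl F$ of their boundaries. Apply this quantizer to $M/\ell$ blocks of measurements. If $M/D$ exceeds a constant depending on the partition, then (a) and (b) of Corollary~\ref{cor:lm} hold with $2^{-b}$ replaced by $\ell/\Gamma$, and with absolute constants.
\end{corollary}

\begin{proof}
The set $\cl F$ lies in the finitely many hyperplanes that separate pairs of cells. A ball of radius $t$ with Gaussian center meets two of them with probability $O(t^2)$. If it meets only one, then up to a null set it either lies in one cell or is split between two cells on opposite sides of that hyperplane.

Consequently, as $\eps\to0$, a block of $\bPhi\x$ supplies a constraint for Proposition~\ref{prop:facet} with $T\ge0$ with probability at least $(1-o(1))\Gamma\eps$. The other side of $\cl F$ gives the same bound for $T\le0$. Different blocks give independent events and orthogonal normals. Chernoff's bound and Theorem~\ref{thm:fixed} yield (a), with $\eps=C\ell D/(\Gamma M)$.

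For (b), take the ball of radius $\theta^{2/3}$ about the conditional mean of a block given $\g$. The block leaves this ball with probability $o(\theta^2)$, and the ball meets two hyperplanes with probability $O(\theta^{4/3})$. These cases contribute $o(\theta)$ to the entropy. Otherwise only the side of $\cl F$ is uncertain, and the integral of $h_2$ above gives at most $(C+o(1))\Gamma\theta$. Hence $H(\cl R\mid\g)\le C\Gamma\theta M/\ell$ for small $\theta$, and we conclude as before.
\end{proof}

Consider, for example, the Voronoi cells of a codebook in the ball of radius $\sqrt\ell$ with minimum distance $\varrho=2^{-b}\sqrt\ell$. By a volume argument, such a codebook can have $2^{b\ell}$ words. Let $\q(\z)$ be the word nearest to $\z$. Apply the divergence theorem in each cell to $\z-\q(\z)$ times the Gaussian density. Every facet is at distance at least $\varrho/2$ from its two words, so
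$$
\varrho\,\Gamma\le\E\big[\ell-\scp{\bxi-\q(\bxi)}{\bxi}\big]=\E\scp{\q(\bxi)}{\bxi}\le\ell.
$$
In the regime of Corollary~\ref{cor:block}, every decoder then has worst-case error at least $c\sqrt\ell\,2^{-b}D/M$. This is worse than scalar quantization with the same number of bits by a factor of order $\sqrt\ell$.

\section{Conclusion}

The unified decoder sought in \cite{JDD} for scalar quantizers exists for all convex ones. Its accuracy is the resolution of the observed cell, which is also the information-theoretic limit in a known subspace of dimension $CK\log(eN/K)$. Three questions remain. Our proofs concern CIHT and do not cover the original QIHT recursion with its constant step. They use the rotation invariance of Gaussian matrices throughout. Finally, when $\eps_k$ grows faster than a power of $k$, our bounds leave room for a decoder of $K$-sparse signals to improve on $\eps_{CD}$, and we do not know when this can be done efficiently.

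\appendix
\section{Anchoring by centroid levels}\label{app}

\begin{proposition}
Let the levels of a convex quantizer be centroids, and let $\z\sim\gamma$. With probability at least $1-2e^{-d/648}$, either $\z$ is $d$-anchored or $\eps_d(\z)\ge1/2$.
\end{proposition}

\begin{proof}
We use Harg\'e's inequality \cite{Har}. If $\bv$ has law $\gamma$ conditioned on a convex set of positive measure, then $\E G(\bv-\E\bv)\le\E G(\bxi)$ for every convex $G$. In particular,
\begin{equation}\label{eq:subg}
\E e^{\scp{\bm a}{\bv-\E\bv}}\le e^{\|\bm a\|^2/2}\qquad\text{for all }\bm a.
\end{equation}

Put $a=d/81$, $\cl R=\cl R(\z)$ and $\y=\cl Q(\z)$. By \eqref{eq:subg} applied in each cell, $\scp{\cl U(\y)}{\z-\y}\ge-\sqrt a/2$ except with probability $e^{-a/8}$. The doubled cells also form a partition, so the cells with $\gamma(2\cl R)>e^a\gamma(\cl R)$ have total measure at most $e^{-a}$. Discard both exceptional events. If $\|\y\|\ge\sqrt a$, then $\z$ is $d$-anchored. Assume from now on that $\|\y\|<\sqrt a$.

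Let $\bv$ and $\bv'$ have law $\gamma$ conditioned on $\cl R$ and on $2\cl R$, and let $\y'=\E\bv'$. Since $\y\in\cl R$, the vector $\bv+\y$ lies in $2\cl R$. Its relative entropy with respect to $\bv'$ is
$$
\log\frac{\gamma(2\cl R)}{\gamma(\cl R)}+\tfrac12\E\big(\|\bv+\y\|^2-\|\bv\|^2\big)\le a+\tfrac32\|\y\|^2\le\tfrac52a.
$$
The variational formula for entropy and \eqref{eq:subg}, applied to $\bv'$ with $\bm a=2\y-\y'$, give $\|2\y-\y'\|^2\le5a$. Thus $\|\y'\|\le(2+\sqrt5)\sqrt a$.

The function $\varphi(t)=\log\gamma(t\cl R)$ is concave by the Pr\'ekopa--Leindler inequality. Differentiating under the integral gives
$$
M-\E\|\bv'\|^2=2\varphi'(2)\le2\big(\varphi(2)-\varphi(1)\big)\le2a.
$$
The function $\|\bu\|^2-\dist(\bu,2\cl R)^2$ is a supremum of affine functions, hence convex. Applying Harg\'e's inequality to its translate by $\y'$ yields
$$
\E\dist(\bxi+\y',2\cl R)^2\le M+\|\y'\|^2-\E\|\bv'\|^2\le\|\y'\|^2+2a.
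$$
Therefore $\E\dist(\bxi,2\cl R)\le\|\y'\|+(\|\y'\|^2+2a)^{1/2}\le9\sqrt a=\sqrt d$. Finally, $\z+\cl R\subset2\cl R\subset\hR(\z)$, so
$$
\psi_{\z}(1/2)\le\E\dist(\bxi/2,\cl R)\le\sqrt d/2.
$$
This says that $\eps_d(\z)\ge1/2$.
\end{proof}

\end{document}
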